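# Iteration bounds for two-phase time aggregation in ergodic Markov decision processes with few subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase time aggregation on a partitioned state space is known to stop at an optimal policy, but the proof gives no bound better than the number of policies. We obtain a rate for finite average cost Markov decision processes that are irreducible under every policy. Suppose that all $n$ subsets are improved simultaneously. Let $K\ge2$ bound the mean recurrence times, and let $\Lambda$ bound the factor by which a change of policy can distort the stationary distribution among the decision states inside one subset. Then all but $13\Lambda(\tfrac32\log_2K)^n$ iterations remove at least a fraction $1/(4\Lambda)$ of the optimality gap. With $M$ state-action pairs, the algorithm stops within $O(\Lambda(\tfrac32\log_2K)^n+M\Lambda\log K)$ iterations. If the local problem of each subset is solved to optimality, the same bounds hold with $\Lambda=1$ and with $n$ replaced by the number of frontier states. We show that the exponent is optimal. We also show that the bounds fail when the subsets are improved one at a time in cyclic order, which can take $\Omega(K)$ sweeps with twelve subsets and $\Lambda=1$.

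**Keywords:** Markov decision processes, Time aggregation, Policy iteration, Iteration complexity

## 1. Introduction

Policy iteration solves Markov decision processes (MDP) in few iterations in practice (Puterman, 2005), although it is exponential in the worst case (Fearnley, 2010), even for deterministic problems (Zhong & Ye, 2026). Its general polynomial guarantees require a short effective horizon. With $M$ state-action pairs and discount factor $\gamma$, it takes $O(\frac{M}{1-\gamma}\log\frac1{1-\gamma})$ iterations (Ye, 2011; Hansen et al., 2013; Scherrer, 2016). For the average cost, Akian & Gaubert (2013, Corollary 15) proved the bound $O(MH\log H)$, where $H$ is the largest expected time to reach a fixed state. Such bounds say little about systems made of weakly coupled parts. If each step crosses between parts with probability at most $\delta$, then $H\ge1/\delta$, which can be exponential in the size of the input.

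Time aggregation (Cao et al., 2002) optimises a process embedded in a subset of the states. Arruda & Fragoso (2015) alternated this optimisation with a policy improvement step on the remaining states. Alexandre et al. (2025) embedded the process in the frontier of a partition, so that the improvement step splits across the subsets. They implemented the method in two forms, one improving all subsets simultaneously and the other visiting them cyclically. Their main result, Theorem 6, states that the method terminates at an optimal policy. It rests on the finiteness of the set of policies and provides no rate.

This paper strengthens that theorem for the simultaneous form, again assuming irreducibility under every policy. We bound the number of iterations by
$$O\Big(\Lambda\big(\tfrac32\log_2K\big)^n+M\Lambda\log K\Big).$$
Here $n$ is the number of subsets, $K$ bounds the mean recurrence times, and $\Lambda$ is at most a recurrence time counted *inside a single subset*. For fixed $n$ and polynomial $\Lambda$, the bound is polynomial in the input size however weak the coupling is. Solving the local problems to optimality removes $\Lambda$, and the exponent becomes the number of frontier states. The analysis also covers classical policy iteration, for which it replaces a linear dependence on the global time scale by a polylogarithmic one when $n$ and $\Lambda$ are fixed.

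Two constructions delimit the result. The first shows that the exponent cannot be lowered. The second shows that the cyclic form can need $\Omega(K)$ sweeps with $n=12$ and $\Lambda=1$. The two implementations of Alexandre et al. (2025) can therefore differ exponentially.

The closest earlier argument is due to Radzik (1992), who showed that the product of value and slope decreases geometrically in the one-dimensional Newton method. Madani (2002) used the connection with Newton's method to obtain polynomial bounds for policy iteration on special graphs. Our proof extends Radzik's potential to several dimensions, where it is no longer monotone. Classifying occupation measures by their order of magnitude appears in Post & Ye (2015). Our first construction borrows from Friedmann (2009) and Fearnley (2010) the idea of a counter whose large improvements are postponed by small ones. The results concern the convergence of these particular algorithms, rather than the complexity of MDPs. Cutting plane methods (Vaidya, 1996) depend polynomially on the dimension, and strongly polynomial algorithms for linear programming have recently been announced (see Li et al., 2026, and the references therein).

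Section 2 states the problem and the algorithms. Section 3 introduces the parameter $\Lambda$ and a counting lemma, and Section 4 proves the main theorem. Sections 5 and 6 present the two constructions, and Section 7 concludes.

## 2. Problem Statement

Consider an MDP with finite state space $S$, finite action sets $A(i)$, transition probabilities $p^a_{ij}$ and real costs $f(i,a)$. Let $M=\sum_i|A(i)|$. Policies are stationary and deterministic.

**Assumption 1.** *The controlled chain is irreducible under every policy.*

Each policy $\pi$ then has a positive stationary distribution $\mu^\pi$, an average cost $\eta^\pi$, and a value function $V^\pi$, unique up to a constant, that satisfy the Poisson equation
$$V^\pi(i)=f(i,\pi(i))-\eta^\pi+\sum_jp^{\pi(i)}_{ij}V^\pi(j),\quad i\in S.\tag{1}$$
We seek a policy $\pi^*$ that attains $\eta^*=\min_\pi\eta^\pi$.

Throughout, $K\ge2$ is a bound on the mean recurrence times, that is, $\mu^\pi(i)\ge1/K$ for all $\pi$ and $i$. If $p$ is the smallest positive transition probability, one can take $K=2|S|p^{1-|S|}$. Indeed, some state has mass at least $1/|S|$, and it reaches every other state in fewer than $|S|$ steps. Thus $\log K$ can be taken polynomial in the size of a rational input.

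For $V:S\to\mathbb R$ and $\eta\in\mathbb R$, define
$$R_{V,\eta}(i,a)=V(i)+\eta-f(i,a)-\sum_jp^a_{ij}V(j).$$
The following is the standard performance difference formula (e.g., Cao, 1998).

**Lemma 1.** *For all $V$, $\eta$ and $\pi$, we have $\eta-\eta^\pi=\sum_i\mu^\pi(i)R_{V,\eta}(i,\pi(i))$.*

*Proof.* The terms in $V$ cancel by stationarity, and $\sum_i\mu^\pi(i)f(i,\pi(i))=\eta^\pi$. ∎

### 2.1. Two-phase time aggregation on a partition

Following Alexandre et al. (2025), partition $S$ into $n\ge2$ subsets $B_1,\dots,B_n$. A state is a *frontier* state if some action enters it from another subset, and an *interior* state otherwise. Let $F$ be the set of frontier states. Algorithm 1 is the simultaneous form of their method, which they call MCTPTA. We take it with exact arithmetic, zero tolerance and no truncation of the state space.

**Algorithm 1** (Simultaneous two-phase time aggregation)

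1. Fix arbitrary interior actions, and let $\pi_0$ have the least average cost among the policies that use them. Set $t=1$.
2. Let $(V,\eta)$ solve (1) for $\pi_{t-1}$.
3. In every subset, give each interior state $i$ an action that maximises $R_{V,\eta}(i,\cdot)$, keeping the current action when possible. Call the resulting policy $\sigma_t$.
4. Solve the time aggregated problem on $F$. That is, let $\pi_t$ have the least average cost among the policies that agree with $\sigma_t$ outside $F$.
5. Stop if $\eta^{\pi_t}=\eta^{\pi_{t-1}}$. Otherwise increase $t$ and return to Step 2.

We also study a *full local* variant, which replaces Step 3 by the following step.

**Step 3′.** Solve
$$W(i)=\min_{a\in A(i)}\Big\{f(i,a)-\eta+\sum_{j\notin F}p^a_{ij}W(j)+\sum_{j\in F}p^a_{ij}V(j)\Big\},\quad i\in S,\tag{2}$$
and let $\sigma_t$ attain the minima.

Eq. (2) is the optimality equation of the problem that stops at the next visit to $F$, with terminal cost $V$. Every policy reaches $F$, so it has a unique solution. It splits into one problem per subset, because interior states are entered only from their own subset.

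Classical *policy iteration* applies the maximisation of Step 3 at all states and sets $\pi_t=\sigma_t$. The *cyclic* form, called DTPTA by Alexandre et al. (2025), performs Steps 2–4 with Step 3 restricted to $B_1$, then to $B_2$, and so on. One pass through all the subsets is a *sweep*, and the stopping test is applied after each sweep.

## 3. Groups of states and their distortion

Define the *active set* $D$ as follows:

- for Algorithm 1, the interior states with more than one action;
- for the full local variant, the frontier $F$;
- for policy iteration, all states with more than one action.

Write $\eta_t=\eta^{\pi_t}$. The next lemma contains all that we need to know about the three methods.

**Lemma 2.** *For each iteration $t$, we have $\eta_t\le\eta^{\sigma_t}$. Moreover, there is a vector $r_t\ge0$, vanishing outside $D$, such that*
$$\eta_{t-1}-\eta^\pi\le\sum_{i\in D}\mu^\pi(i)r_t(i)\quad\text{for every }\pi,\text{ with equality for }\pi=\sigma_t.\tag{3}$$

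*Proof.* The first claim follows from the choice of $\pi_t$. Let $(V,\eta)$ be as in Step 2.

For Algorithm 1 and policy iteration, put $r_t(i)=\max_aR_{V,\eta}(i,a)$. The current action gives $R_{V,\eta}=0$, so $r_t\ge0$, and $r_t$ vanishes at states with a single action. In Algorithm 1 it also vanishes on $F$. Otherwise, by Lemma 1, changing one frontier action would lower the cost of $\pi_{t-1}$, contrary to Step 1 or Step 4. Hence $\sigma_t$ attains the maximum at every state, and Lemma 1 gives (3).

For the full local variant, let $U=V$ on $F$ and $U=W$ elsewhere. By (2), $r_t(i)=\max_aR_{U,\eta}(i,a)$ equals $V(i)-W(i)$ on $F$ and zero elsewhere, and $\sigma_t$ attains these maxima. Also $W\le V$, since $V$ is the cost of $\pi_{t-1}$ in the stopping problem. Apply Lemma 1 to $(U,\eta)$. ∎

If $\eta_t=\eta_{t-1}$, then (3) forces $r_t=0$, and so $\pi_{t-1}$ is optimal. Thus the methods stop only at an optimal policy.

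**Definition 1** (Distortion). *Split $D$ into nonempty groups $D_1,\dots,D_k$. The distortion of this grouping is*
$$\Lambda=\max_{l}\ \max_{i\in D_l}\ \max_{\pi,\sigma}\ \frac{\mu^\sigma(i)/\mu^\sigma(D_l)}{\mu^\pi(i)/\mu^\pi(D_l)}\ \ge1 .$$

The grouping is used only in the analysis, and the algorithms need not know it. For every vector $r\ge0$, the definition gives
$$\sum_{i\in D}\mu^\sigma(i)r(i)\le\Lambda\,\max_l\frac{\mu^\sigma(D_l)}{\mu^\pi(D_l)}\ \sum_{i\in D}\mu^\pi(i)r(i).\tag{4}$$

**Remark 1.** Singleton groups give $\Lambda=1$. If the groups are the nonempty sets $D\cap B_l$, then $k\le n$ and
$$\Lambda\le\Lambda_{\rm loc}:=\max_{\pi}\max_l\max_{i\in B_l}\frac{\mu^\pi(B_l)}{\mu^\pi(i)}.$$
This ratio is the mean number of periods spent in $B_l$ between successive visits to $i$. Time spent in the other subsets does not count.

### 3.1. A counting lemma

**Lemma 3.** *Let $C>0$, and let $\lambda_1,\dots,\lambda_m$ be positive numbers with $\lambda_a+\dots+\lambda_b\le C\sqrt{\lambda_a\lambda_b}$ for all $a<b$. Then $m\le4C+1$.*

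*Proof.* Assume $m\ge2$ and consider the plane vectors
$$v_u=\lambda_u^{-1/2}\big(1,\ \lambda_1+\dots+\lambda_{u-1}+\tfrac12\lambda_u\big).$$
For $a<b$, the hypothesis gives $0<\det(v_a,v_b)\le C$. Also,
$$\det(v_u,v_{u+1})=\frac{\lambda_u+\lambda_{u+1}}{2\sqrt{\lambda_u\lambda_{u+1}}}\ge1 .$$
The slopes of the vectors increase. Hence the $m-1$ triangles with vertices $0,v_u,v_{u+1}$ have disjoint interiors, and each has area at least $1/2$.

Choose $a<b$ to maximise $\det(v_a,v_b)$. By Cramer's rule, every $v_u$ lies in the parallelogram $\{xv_a+yv_b:|x|,|y|\le1\}$, whose area is at most $4C$. The triangles lie in the right half-plane, which contains half of this area. Therefore $(m-1)/2\le2C$. ∎

## 4. Convergence rate of simultaneous time aggregation

Let $g_t=\eta_t-\eta^*$ be the optimality gap. Call iteration $t$ *slow* if $g_t>(1-\frac1{4\Lambda})g_{t-1}$. Call it *fast* if $g_{t-1}>0$ and it is not slow.

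**Theorem 4.** *Under Assumption 1, run Algorithm 1, its full local variant, or policy iteration. Suppose that the active set is split into $k$ groups with distortion $\Lambda$, and let*
$$N_0=13\Lambda\big(\tfrac32\log_2K\big)^k .$$

*(i) The whole run contains at most $N_0$ slow iterations. Hence, for $0<\epsilon<1$, the gap is at most $\epsilon g_0$ within $\lceil N_0+4\Lambda\ln(1/\epsilon)\rceil$ iterations.*

*(ii) The method stops at an optimal policy within $N_0+(M-|S|)(4\Lambda\ln K+1)+1$ iterations.*

*Proof.* (i) For each iteration with $g_{t-1}>0$, define the relative improvement
$$\lambda_t=\frac{\eta_{t-1}-\eta^{\sigma_t}}{g_{t-1}}\le1 .$$
Apply (3) at iteration $s$, followed by (4). For every policy $\pi$, this yields
$$\eta_{s-1}-\eta^\pi\le\Lambda\,\max_l\frac{\mu^\pi(D_l)}{\mu^{\sigma_s}(D_l)}\ \lambda_s\,g_{s-1}.\tag{5}$$
Taking $\pi=\pi^*$ gives $\Lambda\lambda_s\ge1/K$. Since $g_s\le(1-\lambda_s)g_{s-1}$, a slow iteration also has $\Lambda\lambda_s<1/4$.

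To each slow iteration $t$, attach the vector
$$z_t(l)=\frac{K\mu^{\sigma_t}(D_l)}{\sqrt{\Lambda\lambda_t}}\in(2,K^{3/2}],\qquad l=1,\dots,k .$$
At most $\frac32\log_2K$ intervals of the form $(2^j,2^{j+1}]$, with $j$ an integer, meet this range. Their products cover the possible vectors with at most $(\frac32\log_2K)^k$ cells. It suffices to show that each cell receives at most $13\Lambda$ slow iterations.

Let $s<t$ be slow iterations in the same cell. Then $\mu^{\sigma_t}(D_l)/\mu^{\sigma_s}(D_l)\le2\sqrt{\lambda_t/\lambda_s}$ for every $l$. Eq. (5) with $\pi=\sigma_t$ gives
$$\eta_{s-1}-\eta^{\sigma_t}\le x\,g_{s-1},\qquad\text{where }x=2\Lambda\sqrt{\lambda_s\lambda_t}\le\tfrac12 .$$
On the other hand,
$$\eta^{\sigma_t}-\eta^*\le g_{s-1}\prod_{u=s}^t(1-\lambda_u)\le g_{s-1}\exp\Big(-\sum_{u=s}^t\lambda_u\Big).$$
The two left-hand sides add up to $g_{s-1}$. Using $-\ln(1-x)\le\frac32x$ on $[0,\frac12]$, we obtain
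$$\sum_{u=s}^t\lambda_u\le-\ln(1-x)\le3\Lambda\sqrt{\lambda_s\lambda_t}.$$
The inequality remains true when the sum is restricted to the slow iterations of this cell. By Lemma 3, there are at most $12\Lambda+1\le13\Lambda$ of them.

(ii) Let $R^*=R_{V^{\pi^*},\eta^*}$. We have $R^*\le0$, since otherwise Lemma 1 shows that changing one action would improve $\pi^*$. Also, $R^*$ vanishes on the pairs used by $\pi^*$. By Lemma 1,
$$\eta^\pi-\eta^*=\sum_i\mu^\pi(i)\,|R^*(i,\pi(i))| .$$
If $g_t>0$, then $\pi_t$ uses a pair with $|R^*|\ge g_t$, and every policy that uses this pair has gap at least $g_t/K$. After $\lfloor4\Lambda\ln K\rfloor+1$ further fast iterations, the gap is below $g_t/K$, so no later $\pi_u$ uses the pair.

Divide the fast iterations into consecutive batches of this size. The policies at the start of the batches supply distinct pairs with $R^*\neq0$, so there are at most $M-|S|$ batches. Adding the slow iterations and the final one concludes the proof. ∎

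### 4.1. Consequences of the main theorem

**Corollary 5.** *Under Assumption 1:*

*(a) Algorithm 1 and policy iteration stop within $O\big(\Lambda_{\rm loc}[(\tfrac32\log_2K)^n+M\log K]\big)$ iterations.*

*(b) The full local variant stops within $O\big((\tfrac32\log_2K)^{|F|}+M\log K\big)$ iterations.*

*Proof.* Apply Theorem 4 to the two groupings in Remark 1. ∎

Part (b) places no further condition on the interiors. For a fixed number of frontier states, its bound is always polynomial in the input size.

**Corollary 6.** *Consider any finite MDP with $k\ge2$ states and discount factor $0\le\gamma<1$. All but $13(\frac32\log_2\frac{k}{1-\gamma})^k$ iterations of policy iteration remove at least a quarter of the $\ell_1$ distance to the optimal value function, whatever the number of actions.*

*Proof.* Consider the average cost problem with transition probabilities $\gamma p^a_{ij}+(1-\gamma)/k$. It satisfies Assumption 1 with $K=k/(1-\gamma)$. The discounted value $v^\pi$ solves its Poisson equation with $\eta^\pi=\frac{1-\gamma}k\sum_iv^\pi(i)$. Hence policy iteration makes the same choices in both problems, and the gap is proportional to the $\ell_1$ distance. Apply Theorem 4(i) with singleton groups. ∎

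## 5. A counter that attains the exponent

This section shows that the exponent $k$ in Theorem 4(i) is optimal. It is convenient to describe both of our examples as total cost problems.

### 5.1. Terminating models

A *terminating model* with leak $\theta\in(0,1)$ has states $1,\dots,k$, where $k\ge2$. Each of its finitely many actions is an affine map $w\mapsto c+\sum_jq_jw(j)$, with $q_j\ge0$ and $\sum_jq_j\le1-\theta$. A policy selects one map per state, and its value $w^\pi$ is the unique fixed point. To *update* a state is to switch to the action whose map is smallest at the current value. By the usual policy improvement argument, updates never increase any coordinate of the value.

**Lemma 7.** *Every terminating model gives an MDP with the same policies that satisfies Assumption 1 with $K=8k/\theta$. This MDP has a partition into $k$ subsets, each with one frontier state and one interior decision state, and no other state offers a choice. Step 3 or 3′ in $B_i$ updates state $i$, and $\eta^\pi=\frac\theta{4k}\sum_iw^\pi(i)$.*

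*Proof.* Let $B_i=\{e_i,d_i,o_i\}$, with the following transitions:

- State $e_i$ moves to $d_i$ at no cost.
- At $d_i$, the action $(c,q)$ costs $c$. It moves to $e_j$ with probability $q_j+\theta/(2k)$, and to $o_i$ with the remaining probability, which is at least $\theta/2$.
- State $o_i$ has no cost. It moves to a uniformly chosen $e_j$ with probability $\theta/4$, and otherwise stays.

Every policy is irreducible, and $F=\{e_1,\dots,e_k\}$. Substitution shows that (1) is solved by the stated $\eta^\pi$ together with
$$V(o_i)=0,\qquad V(e_i)=w^\pi(i),\qquad V(d_i)=w^\pi(i)+\eta^\pi .$$
In (2), we also have $W(o_i)=0$. Both steps therefore minimise $c+\sum_jq_jw^\pi(j)$ at $d_i$.

The mean time between departures from $\{o_1,\dots,o_k\}$ is at most $4/\theta+4/\theta$, and each departure enters $e_i$ with probability $1/k$. Thus $\mu^\pi(d_i)=\mu^\pi(e_i)\ge\theta/(8k)$. The balance equation at $o_i$ gives $\mu^\pi(o_i)\ge2\mu^\pi(d_i)$. ∎

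On these MDPs the three methods of Theorem 4 coincide, and grouping the active set by subsets gives $\Lambda=1$.

### 5.2. The construction

Fix $k\ge2$ and a base $b\ge3$. Put $T=b^k$, $\varepsilon_i=(12bT)^{-i}$, $\varepsilon=\varepsilon_k$ and $\alpha_P=\frac14+\frac P{4T}$.

For $0\le i\le k$ and $0\le J<b^i$, define numbers $u_i(J)$ by $u_i(0)=0$ and
$$u_i(J-1)-u_i(J)=\begin{cases}\varepsilon_i,&\text{if }b\nmid J,\\ \alpha_{P-1}\big(u_{i-1}(P-1)-u_{i-1}(P)\big),&\text{if }J=bP.\end{cases}$$
By induction, these decrements lie in $[\varepsilon_i,\varepsilon_1]$, so $-\frac1{36}\le u_i(J)\le0$.

For $i\ge1$ and $P=\lfloor J/b\rfloor$, define *line $J$* of state $i$ by
$$\ell_{i,J}(x)=u_i(J)+\alpha_P\big(x-u_{i-1}(P)\big).$$
We call $P$ its *parent* and $J\bmod b$ its *digit*. Let
$$s_i(J',J)=\ell_{i,J'}\big(u_{i-1}(\lfloor J/b\rfloor)\big)-u_i(J).$$

**Lemma 8.** *For $J'\ne J$, we have $s_i(J',J)\ge\varepsilon_i$, with two exceptions:*

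*(a) if $J'>J$ and both have the same parent, then $s_i(J',J)=-(J'-J)\varepsilon_i$;*

*(b) if $J'=J-1$ and $b\mid J$, then $s_i(J',J)=0$.*

*Proof.* Let $P$ and $P'$ be the parents of $J$ and $J'$, and put $\delta_Q=u_{i-1}(Q)-u_{i-1}(Q+1)$. Let $\nu$ count the integers in $(\min(J,J'),\max(J,J')]$ that are not multiples of $b$.

If $J'<J$, then
$$s_i(J',J)=\sum_{Q=P'}^{P-1}(\alpha_Q-\alpha_{P'})\delta_Q+\nu\varepsilon_i .$$
All terms are nonnegative. We have $\nu=0$ only in case (b), where the sum also vanishes.

If $J'>J$, then
$$s_i(J',J)=\sum_{Q=P}^{P'-1}(\alpha_{P'}-\alpha_Q)\delta_Q-\nu\varepsilon_i .$$
For $P'=P$, this is case (a). For $P'>P$, each summand is at least $\varepsilon_{i-1}/(4T)=3b\varepsilon_i$, while $\nu\le2b(P'-P)$. ∎

For $0\le t<T$, let $J_i(t)=\lfloor t/b^{k-i}\rfloor$ and $\bar w_t(i)=u_i(J_i(t))$. Put
$$L_i(t)=\begin{cases}J_i(t)-1,&\text{if }t>0\text{ and }b^{k-i+1}\mid t,\\ J_i(t),&\text{otherwise.}\end{cases}$$
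Adopt the convention $w(0)=0$ for all vectors. By Lemma 8(b),
$$\bar w_t(i)=\ell_{i,L_i(t)}\big(\bar w_t(i-1)\big).\tag{6}$$

The last coordinate serves as a clock. Put $x_t=u_k(t)$ and $x_{-1}=\varepsilon$, so that $x_{t-1}-x_t\ge\varepsilon$. Define
$$\psi_t(x)=x-1+\tfrac12\big[(x-x_{t-1})^2-x^2\big].$$
This function is affine with slope in $[0,2]$, and it takes values in $[-2,0]$ for $|x|\le\frac14$. With $\zeta=\varepsilon/32$ and $\rho=\zeta\varepsilon^2/8$, let
$$\Phi_{i,t}(w)=\ell_{i,L_i(t)}\big(w(i-1)\big)+\zeta\,\psi_t\big(w(k)\big).$$
State $i$ has one action for each $t\in\{0,\dots,T-1\}$, namely
$$w\mapsto(1-\rho^{\,d})\,w(i)+\rho^{\,d}\,\Phi_{i,t}(w),\qquad d=L_i(t)\bmod b .$$
The coefficients of $\Phi_{i,t}$ are nonnegative and sum to at most $3/4$. We therefore have a terminating model with leak $\theta=\rho^{b-1}/4$.

### 5.3. Results

**Theorem 9.** *For every $k\ge2$, there is $c_k>0$ with the following property. For arbitrarily large $K$, some MDP satisfying Assumption 1 has $k$ subsets, $k$ frontier states, $\Lambda=1$ and mean recurrence times at most $K$, and from a suitable initial policy each method of Theorem 4 makes at least $c_k(\log K/\log\log K)^k$ slow iterations.*

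*Proof.* Let policy $t$ use action $t$ at every state, and let $w_t$ be its value. Then $w_t(i)=\Phi_{i,t}(w_t)$ for all $i$. By (6), $\Phi_{i,t}(\bar w_t)-\bar w_t(i)\in[-2\zeta,0]$. Since the coefficients are nonnegative and sum to at most $3/4$,
$$-\varepsilon/4\le w_t(i)-\bar w_t(i)\le0 .\tag{7}$$

We claim that updating all states turns policy $t-1$ into policy $t$. Fix $i$, and write $w=w_{t-1}$, $J=J_i(t-1)$ and $G(t')=w(i)-\Phi_{i,t'}(w)$. The update maximises $\rho^{L_i(t')\bmod b}\,G(t')$ over $t'$. We have $G(t-1)=0$, and (7) gives
$$\big|G(t')+s_i(L_i(t'),J)\big|\le\varepsilon/4,\qquad G(t')\le1.\tag{8}$$
Since $w(k)$ is within $\varepsilon/4$ of $x_{t-1}$, we also have
$$\psi_{t'}(w(k))\ge\psi_t(w(k))+\tfrac{\varepsilon^2}4\ \ \text{for }t'\ne t,\qquad\psi_{t'}(w(k))\ge\psi_{t-1}(w(k))\ \ \text{for }t'\le t-1.\tag{9}$$

By definition, either $L_i(t)=J$, or $L_i(t)=J+1$ with $b\nmid J+1$. In both cases $G(t)\ge2\rho$:

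- If $L_i(t)=J+1$, then Lemma 8(a) and (8) give $G(t)\ge3\varepsilon/4$.
- If $L_i(t)=J$, then either $L_i(t-1)=J$, or $L_i(t-1)=J-1$ with $b\mid J$. In the latter case the two lines agree at $\bar w_{t-1}(i-1)$, and line $J$ is steeper. By (7), line $J$ is then no higher at $w(i-1)$. In either case, (9) gives $G(t)=G(t)-G(t-1)\ge\zeta\varepsilon^2/4=2\rho$.

Now consider a competing action $t'\ne t$.

- If it uses the same line as action $t$, it loses by (9).
- If its line has a larger digit, it loses because $\rho\,G(t')\le\rho<G(t)$.
- Suppose that $L_i(t')=J$ and $L_i(t)=J+1$. When there are actions that use line $J$, the last of them is $t-1$. Hence (9) gives $G(t')\le G(t-1)=0$.
- In all remaining cases, $L_i(t')$ differs from both $J$ and $L_i(t)$, and its digit is at most that of $L_i(t)$. Since $b\ge3$, neither exception of Lemma 8 applies. Eq. (8) gives $G(t')<0$.

This proves the claim, so the run that starts at policy $0$ visits all $T$ policies.

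Every policy has $|w^\pi(i)|\le4$, because $|\Phi_{i,t}(0)|\le1$. Also, $w_{T-2}\ge w_{T-1}$, with a difference of at least $3\varepsilon/4$ in coordinate $k$. In the MDP of Lemma 7, it follows that $g_0/g_{T-2}=O(k/\varepsilon)$. Only $O(k^2\log b)$ of the first $b^k-2$ iterations can therefore be fast. Finally, $K=8k/\theta$ satisfies $\log K=\Theta(k^2b\log b)$. Letting $b\to\infty$ concludes the proof. ∎

## 6. A problem on which the cyclic form is slow

The proof of Theorem 4 relies on all subsets being improved against the same value function. The next example shows that this requirement cannot be dropped.

### 6.1. The construction

Let $N\ge9$ be a multiple of 3, and put $\theta=1/(100N)$, $\beta=1-\theta$ and $\xi=\theta/N$. The terminating model has three *registers* arranged in a cycle. Each register has four states $U,C,Z,X$, and we use the same letters for their values. Let $Y$ denote the state $X$ of the preceding register.

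Three of the states have two actions each:

| State | Inner action | Outer action |
|---|---|---|
| $U$ | $\beta C$ | $\beta Y+1$ |
| $Z$ | $\beta X$ | $\beta Y$ |
| $X$ | $\beta U$ | $\beta Y-1$ |

State $C$ has one action for each $y\in\{0,\dots,N\}$:
$$h_y(X,Z)=(\beta-\xi y)X+\tfrac12+\tfrac\xi2(y+1)^2+q_y(Z-X-1),$$
where
$$q_y=\frac{\frac12+\frac\xi2(y+1)^2-\xi y^2-(\beta^{-2}-\beta)y}{1+\theta y}\in[0.45,\,0.52].$$
The coefficients of $X$ and $Z$ are nonnegative and sum to at most $\beta$, so the model has leak $\theta$. The choice of $q_y$ ensures that $h_y(y,\beta y)=y/\beta^2$.

A register is *closed at level $y$* if it uses the inner actions and $h_y$. Its values are then $X=y$, $Z=\beta y$, $U=y/\beta$ and $C=y/\beta^2$, regardless of the other registers.

A register is *open* if it uses the outer actions and any $h_y$. Its values are then $X=\beta Y-1$, $Z=X+1$, $U=X+2$ and
$$C=h_y(X,X+1)=\beta X+\tfrac12+\xi\big[\tfrac12(y+1)^2-yX\big].\tag{10}$$

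Number the twelve states register by register, in the order $U,C,Z,X$ within each register. A sweep then consists of three *passes*, one per register.

### 6.2. Results

**Theorem 10.** *The MDP obtained from this model by Lemma 7 has twelve subsets, $\Lambda=1$ and $K=9600N$. From a suitable initial policy, the cyclic form retains at least 98% of its initial gap after $\lfloor2(N-3)/9\rfloor=\Omega(K)$ sweeps.*

*Proof.* Say that the system is in *configuration $m$* if the register about to be visited is closed at level $m+3$, the next one is open, and the third is closed at level $m$. We show that, for $3\le m\le N-3$, two passes lead to configuration $m-3$.

*The first pass opens the first register.* Throughout this pass, $Y=m$.

- State $U$ switches to its outer action, because $\beta m+1<(m+3)/\beta$. Then $X=\beta(\beta m+1)>m$.
- The update of $C$ affects no other state.
- State $Z$ switches, because $\beta Y<\beta X$.
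- State $X$ switches, because $\beta Y-1<X$.

*The second pass closes the second register.* Throughout this pass, $Y=\beta m-1$. Initially, $X=\beta Y-1$ is within $0.03$ of $m-2$, and in particular $0<X<Y$.

- By (10), $0<C\le X+0.52<U$, so $U$ switches to its inner action.
- By (10), state $C$ minimises $(y+1-X)^2$, and so it selects $y=m-3$.
- State $Z$ switches, because $\beta X<\beta Y$.
- The inner action of $X$ now has value $\beta^2h_y(X,\beta X)$. This is an affine function of $X$ with slope less than one and fixed point $y<X$. Hence $X$ switches.

The second register is now closed at level $m-3$, and the system is in configuration $m-3$.

Start in configuration $N-3$, where all values are at most $N+1$. Configuration $0$ is reached after $2(N-3)/3$ passes. All of its values are nonnegative, and hence so are all earlier values.

Compare this with the policy in which all three registers are open and use $h_0$. It has $X=-100N$ in each register, so all of its values are at most $-98N$. By the formula for $\eta^\pi$ in Lemma 7, the fraction of the initial gap that remains during these passes is at least $98N/(99N+1)\ge0.98$. ∎

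On the same MDP, Theorem 4 shows that Algorithm 1 reduces the gap by any factor $\epsilon$ within $O(\log^{12}K+\log(1/\epsilon))$ iterations.

## 7. Concluding remarks

We have replaced finite termination of simultaneous two-phase time aggregation by an explicit iteration bound, for MDPs that are irreducible under every policy. For a fixed number of subsets and bounded distortion within them, the global recurrence time enters only through a power of its logarithm, and the exponent of that power is optimal. The cyclic form admits no such bound.

The bounds are exponential in the number of groups, and the distortion can be large when the actions strongly affect the drift inside a subset. They are therefore worst case guarantees for systems with few weakly coupled parts, and are not meant to predict the running times reported by Alexandre et al. (2025). We leave open whether $\Lambda$ can be replaced by a polynomial in the expected time to leave an interior when the frontier has bounded size. We also do not know whether the factors $\log\log K$ in Theorem 9 can be removed.
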